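# Target Location for Multi-commodity Flow in Undirected Networks: Approximation within Nearly $\sqrt{\log n}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The target location problem for multi-commodity flow (LoMuF), introduced by Liu, Pan and Wang, asks for one target per multi-source commodity so that the concurrent splittable flow is maximized. Let $n$ be the number of vertices plus the number of commodities. We prove three results. First, LoMuF on undirected networks has a randomized polynomial-time $O(\sqrt{\log n}\,(\log\log n)^3)$-approximation algorithm, for arbitrary capacities and supplies. Independent randomized rounding gives $O(\log n/\log\log n)$. Second, the relaxation that we round has integrality gap $\Omega(\sqrt{\log n/\log\log n})$, so its gap is determined up to a power of $\log\log n$. Third, the directed problem is $\Omega(\log n/\log\log n)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$. Under this assumption, general directed networks are strictly harder than general undirected ones.

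## 1 Introduction

An analysis task whose input is stored in several datacenters must first gather that input at one site. When many tasks share a network, the choice of these sites decides how congested the links become. Liu, Pan and Wang [12] modeled this choice as LoMuF: the sources of each commodity are given, and its target is to be located so as to maximize the concurrent flow.

They solved the problem on trees and proved it NP-hard in general. On undirected graphs they obtained the ratio $\max\{\theta-1,1\}$, where $\theta$ is the largest number of sources of a commodity. They asked how well the problem can be approximated on general networks. They also showed, on paths and for two sources, that directions make it harder.

Independent rounding [15] of a natural relaxation gives the ratio $O(\log n/\log\log n)$ with or without directions. We show that this is the limit for directed networks, and that undirected networks allow a nearly quadratic improvement.

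### 1.1 Results and Discussion

Flows are splittable throughout, and $n=|V|+k$, where $k$ is the number of commodities.

1. LoMuF on undirected graphs has an $O(\sqrt{\log n}\,(\log\log n)^3)$-approximation algorithm running in expected polynomial time (Theorem 4).

   This is the main result. It needs no restriction on topology, capacities, supplies or the number of sources. It also holds when each commodity has a prescribed set of candidate targets.

2. The relaxation has integrality gap $\Omega(\sqrt{\log n/\log\log n})$ on undirected graphs (Theorem 3).

   Hence its worst-case gap is $(\log n)^{1/2+o(1)}$. This is a statement about the relaxation. We do not prove a matching computational lower bound.

3. The directed problem, Di-LoMuF, is $\Omega(\log n/\log\log n)$-hard to approximate unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$ (Theorem 13).

   The proof is a short adaptation of a known reduction. With the first result, it separates the two models on general networks.

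The algorithm first turns rounding into network design. For given edge lengths, we buy capacity in advance so that most of the flow to a randomly chosen target can get through. Buying a copy of the network for each length scale would cost a factor $\log n$. We avoid this in two ways, with a parameter $K\approx\sqrt{\log n}$.

Where balls grow by a factor at most $2^K$, all scales share one system of walks. A short-range commodity may displace long-range traffic from a walk, and it pays for a detour $O(K)$ times its own range. This is affordable because most of its possible targets lie near a single vertex. Faster growth occurs at only about $(\log n)/K$ scales around any vertex, so those scales can have copies of their own.

### 1.2 Related Work

The closest work is [12]. A commodity can be viewed as a star-shaped workload whose leaves are fixed. Bansal, Lee, Nagarajan and Zafer [2] give a logarithmic approximation for mapping a tree workload of constant depth, and Rost and Schmid [17] study the hardness of general network embedding. Räcke's decompositions [14] give $O(\log n)$ ratios for many undirected congestion problems. We know of no published ratio for LoMuF, as a function of $n$, below that of independent rounding.

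Several ideas below come from earlier work:

- The passage from congestion to lengths follows Räcke [14] and Andersen and Feige [1].
- The final choice of targets uses the partial resampling theorem of Harris and Srinivasan [9].
- Grouping users by size is in the spirit of Shmoys and Tardos [18].
- Summing ball growth over scales is as in [6], and our hub distributions are a form of the exponential mechanism [13].
- Lemma 9 combines a dual packing argument in the style of [8] with the use of the ellipsoid method in [4].
- The gap instance is a variant of the recursive diamond graphs of [10], and the directed reduction adapts that of Chuzhoy, Guruswami, Khanna and Talwar [5].

## 2 Preliminaries and Problem Statement

### 2.1 Preliminaries

A network is a simple graph $G=(V,E,c)$ with positive rational capacities. It is undirected except in Section 5. Vectors are compared entrywise, $\|\cdot\|$ is the $\ell_1$-norm, and $c(F)=\sum_{e\in F}c_e$. We write $d(x,y)$ for the hop distance. Logarithms have base 2.

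The *load* of a family of weighted paths on an edge is the total weight of the paths using it. The *congestion* of a routing is the largest ratio of load to capacity.

We use two known results.

**Lemma 1** ([3, 11]). *Given an $N$-vertex graph with non-negative edge weights and an integer $b\ge1$, one can partition the vertices in expected polynomial time into cells such that any two vertices of a cell are at distance at most $b$, and the edges between cells have an $O((\log N)/b)$ fraction of the total weight.*

Let $X_1,\dots,X_k$ be independent random variables with finite ranges. A *pattern* $Y$ prescribes the values of $|Y|\ge1$ of them, and $p(Y)$ is the probability that it holds.

**Lemma 2** ([9, Theorem 2.6(a)]). *Consider a finite indexed family of patterns, divided into classes, with weights $Q(Y)\in[0,1]$. Put $\nu(Y)=2^{|Y|+1}p(Y)Q(Y)$. Suppose that $\nu$ sums to at most 1 over each class, and to at most 1 over the patterns involving any one variable.*

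*Sample the variables. While the patterns that hold in some class have total weight at least 1, pick one of them with probability proportional to its weight and resample its variables. The expected number of resamplings is at most $k$.*

To obtain this form from [9], give each pattern a private one-valued variable. Let the bad events be the unions of compatible patterns of one class with total weight at least 1. A neighbor-set of $Y$ then has at most one pattern for each original variable of $Y$, and at most one further pattern from the class of $Y$. So the sum in the criterion of [9] is at most $2^{|Y|+1}$.

### 2.2 Target Location Problem

We follow [12]. Commodity $i$ has a non-positive supply vector $\vec s_i$, with *volume* $D_i=\|\vec s_i\|>0$. The demand $\vec s_i\circ v$ asks that all its supply be sent to $v$. LoMuF asks for targets $t_1,\dots,t_k$ maximizing the factor $\lambda$ for which all demands $\lambda\,\vec s_i\circ t_i$ can be routed simultaneously.

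Equivalently, we minimize the congestion $1/\lambda$ needed to route the demands $\vec s_i\circ t_i$. We assume that the minimum, OPT, is positive and finite, since the other cases are trivial.

For fixed $\gamma$, the linear program $\mathrm{LP}(\gamma)$ has variables $x_{iv}\ge0$ and flows $\phi_{iv}$ satisfying the demands $x_{iv}(\vec s_i\circ v)$, subject to
$$\sum_v x_{iv}=1\ \ \text{for all } i,\qquad |\phi_{iv}|\le\gamma\,x_{iv}\,c\ \ \text{for all } i,v,\qquad \sum_{i,v}|\phi_{iv}|\le\gamma\,c .$$
Let $\gamma^*$ be the least feasible $\gamma$. Then $\gamma^*\le\mathrm{OPT}$, and $\mathrm{OPT}/\gamma^*$ is the *integrality gap*.

A feasible $\gamma\le2\gamma^*$ can be found in polynomial time. Indeed, without the middle constraints the least feasible value $\gamma_0$ is given by one linear program. Choosing the largest $x_{iv}$ for each $i$ shows that $\gamma_0\le\gamma^*\le|V|\gamma_0$, so repeated doubling suffices.

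## 3 Integrality Gap and Algorithm of LoMuF

### 3.1 Lower Bound

**Theorem 3.** *There are undirected instances, with $n$ arbitrarily large, whose integrality gap is $\Omega(\sqrt{\log n/\log\log n})$.*

*Proof.* Fix an integer $m\ge4$. We define gadgets $\Gamma_h(\kappa)$ of *width* $\kappa$ with two terminals $a,b$. The gadget $\Gamma_0(\kappa)$ is an edge of capacity $\kappa$.

For $h\ge1$, take a *skeleton* with layers $\{a\},U,T,S,\{b\}$, where $|U|=|S|=m^2$ and $|T|=m$. Consecutive layers are completely joined. From left to right, the edges have widths
$$\kappa/m^2,\qquad \kappa/m^3,\qquad (1+1/m)\,\kappa/m^3,\qquad \kappa/m^2 .$$
Replace each skeleton edge of width $\kappa'$ by $\Gamma_{h-1}(\kappa')$, and add a commodity with supply $\kappa/m^3$ at each vertex of $S$. Its volume is $D=\kappa/m$. Our instance is $\Gamma_{m^2}(1)$, so $\log n=O(m^2\log m)$.

**Part 1: $\gamma^*\le1$.** Give each commodity weight $1/m$ on each vertex of its layer $T$, using the direct skeleton edges from $S$. These fractional flows put $\kappa/m^4$ on each edge between $T$ and $S$. So the widths also accommodate an evenly spread $a$–$b$ flow of value $\kappa$. By induction, each gadget carries an $a$–$b$ flow equal to its width together with all its fractional flows. The full flow to a single target also respects the widths, which gives the middle constraints.

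**Part 2: $\mathrm{OPT}\ge m/8$.** Suppose some targets admit a routing on simple paths with congestion below $m/8$.

By induction, each vertex of a gadget has incident capacity at most the width within that gadget. Hence an interior vertex outside $T$ has incident capacity at most $3\kappa/m^2$. As the target of the gadget's own commodity, it would receive at least $D/2$, causing congestion at least $m/6$. So that target lies in $T$ or outside the interior.

Let $\xi\kappa$ be the weight of the paths that cross a gadget from terminal to terminal and belong to commodities of strictly enclosing gadgets. Always $\xi<m/8$. Consider the gadget's own commodity.

- If at least $D/2$ of its flow reaches $a$ or $b$, then the first or last layer of skeleton edges carries at least $D/4$ of it.
- Otherwise its target is some $t\in T$, and at least $D/2$ of its flow crosses the skeleton cut around $\{a\}\cup U\cup\{t\}$. This cut has width $(1+m^{-2})\kappa$.

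In both cases, some $a$–$b$ cut of the skeleton has width at most $(1+m^{-2})\kappa$ and carries at least $\xi\kappa+D/4$. So one of its subgadgets has a value $\xi'$ with $(1+m^{-2})\xi'\ge\xi+1/(4m)$. Since $\xi'<m/8$, we get $\xi'\ge\xi+1/(8m)$. After $m^2$ such steps the value is at least $m/8$, a contradiction. ∎

### 3.2 Approximation Algorithm on General Graphs

**Theorem 4.** *Given an undirected instance of LoMuF, one can find in expected polynomial time targets of congestion $O(\sqrt{\log n}\,(\log\log n)^3)\cdot\gamma^*$.*

By adding isolated vertices, assume that $n$ is large. Put
$$R=\lceil\log n\rceil,\qquad L=10\lceil\log R\rceil,$$
and let $K$ be the power of two in $[\sqrt R,2\sqrt R)$. In particular $K\ge16$.

A *normal instance* has a connected network with between 2 and $n^{12}$ vertices, capacities in $[1,n^9]$, and at most $n$ commodities. Each commodity has $R$ *options*. An option $o$ of commodity $i$ consists of a target $t_o$ and weighted simple paths routing $\vec s_i\circ t_o$, with load vector $f_o$. Supply at $t_o$ uses an empty path. We write $D_o=D_i$ and require
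$$f_o\le c\quad\text{for all }o,\qquad \frac1R\sum_o f_o\le c. \tag{1}$$
A *selection* chooses one option of each commodity.

**Lemma 5.** *Suppose that, in every normal instance with at most $n$ vertices, we can find a selection whose targets have congestion at most $C\ge1$. Then in every instance we can find targets of congestion $O(C)\gamma^*$, with expected polynomial additional time.*

*Proof.* **Step 1: sampling.** Solve $\mathrm{LP}(\gamma)$ with $\gamma\le2\gamma^*$, and scale capacities so that $\gamma=1$. For each $i$, draw $R$ targets independently from $(x_{iv})_v$. A sample $o$ with target $v$ has the flow $\phi_o=\phi_{iv}/x_{iv}$, and $|\phi_o|\le c$. By the Chernoff bound, $\frac1R\sum_o|\phi_o|\le6c$ with probability at least $1-n^22^{-6R}$. Repeat until this holds.

Use these averaged flows to move the supply of each commodity $i$ so that $D_i/R$ sits at each of its sampled targets. This costs congestion 6. Option $o$ now collects the supply at $t_{o'}$ along a path decomposition of $(\phi_o-\phi_{o'})/R$, with cycles discarded. Then $f_o\le2c$ and $\frac1R\sum_of_o\le12c$.

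**Step 2: bounding capacities.** For an integer $m$, group $m$ consists of the commodities with $n^{4m}\le D_i<n^{4m+4}$. For this group, delete the edges with $c_e<n^{4m-4}$. Each option loses paths of weight at most $n^{4m-2}\le D_i/(2R)$. Restore the supply of each source by scaling its remaining paths by a factor at most 2.

Give each remaining edge capacity $\min\{24c_e,n^{4m+5}\}$. Then (1) holds for the group. After dividing all quantities by $n^{4m-4}$, each nontrivial component is a normal instance. The capacities given to an edge $e$ sum to $O(c_e)$ over all groups, because all but $O(1)$ of them are bounded by a geometric series below $c_e$. So the routings of the groups can be added. ∎

Order the commodities by nondecreasing volume. A *lock* $B$ is a set of options with a weight $w_B>0$ and an integer *depth* $\tau_B\ge L$, such that $|B|\le R\tau_B$. Under a selection, $B$ *stops* an option $o\in B$ if it contains at least $16\tau_B$ selected options of earlier commodities. Given a family of locks, $\mathrm{loss}(o)$ is the total weight of those that stop $o$.

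A *plan* consists of a vector $u\in\mathbb R_+^E$, a family of locks, and a set of *served* options containing at least $3/4$ of the options of each commodity. It must have two properties.

- **(P1)** For every option $o$, $\ \sum_{B\ni o}w_B2^{-\tau_B}\le D_o$.
- **(P2)** For every selection, the capacities $u$ suffice to route simultaneously a fraction $\max\{0,\,1-\mathrm{loss}(o)/D_o\}$ of the demand of every selected served option $o$.

The *cost* of the plan is $\|u\|$. Section 4 proves the following.

**Theorem 6.** *For every normal instance, one can find in expected polynomial time a plan of cost at most $\alpha\|c\|$, where $\alpha=O(KL^3)$.*

> **Algorithm 1.** The algorithm for LoMuF on undirected graphs.
>
> 1. Solve the relaxation and form the normal instances of Lemma 5.
> 2. For each of them, use Theorem 6 repeatedly to find plans whose average capacity vector is $O(\alpha)c$.
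> 3. Use Lemma 2 to find a selection with small average loss.
> 4. Output the selected targets.

*Proof of Theorem 4.* By Lemma 5, it suffices to achieve congestion $O(\alpha)$ in a normal instance with at most $n$ vertices.

**Step 1: from lengths to plans.** Let $y\ge0$ satisfy $\sum_ey_ec_e=\|c\|$. Subdivide each edge $e$ into $\lfloor y_e\rfloor+1$ edges of capacity $c_e$. The result is a normal instance of total capacity at most $2\|c\|$. Apply Theorem 6 to it, and let $u_e$ be the least capacity reserved on a part of $e$.

All sources and targets are original vertices, so this gives a plan for the original instance. It satisfies
$$\sum_e y_eu_e\le W\quad\text{and}\quad u\le Wc,\qquad\text{where }W=2\alpha\|c\|.$$

**Step 2: averaging plans.** Let $U$ be the sum of the vectors $u$ found so far, and let $\Phi=\sum_e\exp(U_e/(Wc_e))$. Apply Step 1 with $y_e$ proportional to $\exp(U_e/(Wc_e))/c_e$. Since $e^z\le1+2z$ on $[0,1]$, this multiplies $\Phi$ by at most $1+4\alpha/W$. After $T=\lceil W\ln(2|E|)\rceil=n^{O(1)}$ rounds, $U/T\le(1+4\alpha)c$.

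Take all locks of the $T$ plans, with their weights divided by $T$. They satisfy (P1), and the loss they define is the average of the $T$ losses. Call an option *eligible* if at least half of the plans serve it. Each commodity has at least $R/2$ eligible options.

**Step 3: selecting.** Let $X_i$ be a uniformly random eligible option of commodity $i$. Make one class of patterns for each option $o$. For each lock $B\ni o$, this class has a pattern for every set of $16\tau_B$ eligible options in $B$ that belong to distinct commodities earlier than that of $o$. The pattern says that they are all selected, and its weight is $\min\{1,4w_B/D_o\}$.

For fixed $o$ and $B$, writing $\tau=\tau_B$, the values $\nu(Y)$ sum to at most
$$\frac{8w_B}{D_o}\cdot\frac{(R\tau\cdot4/R)^{16\tau}}{(16\tau)!}\le\frac{8w_B}{D_o}\Big(\frac e4\Big)^{16\tau}\le\frac{8w_B}{D_o}\,2^{-8\tau}.$$
By (P1), the sum over a class is at most $8\cdot2^{-7L}\le1$.

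If such a pattern involves $X_i$, then $B$ contains an option of $i$ and $D_o\ge D_i$. So the sum over the patterns involving $X_i$ is at most
$$\sum_{o'\text{ of }i}\ \sum_{B\ni o'}R\tau_B\cdot\frac{8w_B}{D_i}\,2^{-8\tau_B}\le8R^2\,2^{-6L}\le1 .$$

Lemma 2 now gives an eligible selection with $\mathrm{loss}(o)<D_o/4$ for all $o$. Each resampling takes polynomial time, since the patterns that hold for a pair $(o,B)$ are counted by a binomial coefficient.

Average the routings given by (P2). Each selected option routes at least $1/2-1/4$ of its demand within the capacities $U/T$. The congestion is therefore at most $4(1+4\alpha)$. ∎

**Remark 1.** Every output target satisfies $x_{iv}>0$. Setting $x_{iv}=0$ for forbidden targets gives the same ratio for the restricted version of LoMuF in [12].

## 4 Construction of Cheap Plans

This section proves Theorem 6. Fix a normal instance and put $\rho_j=8^j$. For numbers $a_o$ indexed by options, write $\bar a=\frac1R\sum_oa_o$.

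### 4.1 Anchors, Resources and Hubs

Let $\delta_i$ be the average of $\|f_o\|/D_i$ over the options of commodity $i$. We serve the options with $\|f_o\|\le4\delta_iD_i$. By Markov's inequality, these are at least $3/4$ of them.

Fix a served option $o_i$, and call $v_i=t_{o_i}$ the *anchor* of $i$. Averaging the triangle inequality over the sources gives $d(t_o,v_i)\le8\delta_i$ for every served option $o$ of $i$.

Reserve the capacity $3f_{o_i}$ for each $i$. By (1), this costs $O(\|c\|)$. One copy of $f_{o_i}$ joins the sources to $v_i$. Since the graph is undirected, it remains to send $D_o$ units from $t_o$ to $v_i$.

If $\delta_i<1/8$, then $t_o=v_i$, and we disregard $i$ from now on. Otherwise, the *level* of $i$ is the least $j\ge0$ with $\rho_j\ge8\delta_i$, and we put $r_i=\rho_j$. All levels are smaller than some $J=O(\log n)$. For served options $o$ of $i$,
$$d(t_o,v_i)\le r_i,\qquad \|f_o\|\le D_ir_i/2,\qquad\text{and}\qquad\sum_iD_ir_i\le64\|c\|. \tag{2}$$

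We divide the $D_o$ units of each served option among *routes* from $t_o$ to its anchor. A route uses capacity reserved outright for it, or shared resources. A *resource* has a depth $\tau\ge L$, a *footprint* in $\mathbb R_+^E$, and an *amount* $a_o\ge0$ for each option. The amount must be at least the weight of the routes of $o$ that use the resource. Define
$$\mathrm{cap}=64\,\tau\max_oa_o+32\,\bar a. \tag{3}$$

**Lemma 7.** *Each resource can be given locks of depth $\tau$ such that each option with $a_o>0$ lies in one of them, of weight in $[a_o,2a_o)$. Under every selection, the selected options not stopped by these locks have total amount at most $\mathrm{cap}$.*

*Proof.* Round the positive amounts up to powers of two. Split the $n_w$ options with rounded amount $w$ into $\lceil n_w/(R\tau)\rceil$ locks of weight $w$. Each lock has at most $16\tau$ selected options that it does not stop. The total is at most $\sum_{w:\,n_w>0}16\tau w\,(1+n_w/(R\tau))\le\mathrm{cap}$. ∎

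Unless stated otherwise, we reserve $\mathrm{cap}$ times the footprint. Then each selected option that is not stopped may use $a_o$ times the footprint. The two terms of (3) give the *peak cost* and the *mean cost* of the resource.

A *link* is a resource whose footprint is the indicator vector of a shortest path between two vertices. Its amounts are the weights of the routes using it, counted with multiplicity.

A route *survives* if its option is selected and is not stopped at any resource that the route uses. The surviving routes of a selected option have weight at least $D_o-\mathrm{loss}(o)$. So (P2) holds if all surviving routes can be carried simultaneously. Also, (P1) holds if
$$\sum_{\text{resources}}a_o2^{-\tau}\le D_o/2\qquad\text{for every }o. \tag{4}$$
The algorithm only needs to compute the amounts. It need not list the routes.

Next, give each vertex the mass
$$\mu(x)=\sum_{e\ni x}c_e+\sum_{i:\,v_i=x}D_ir_i ,$$
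and let $\mu(x,\rho)$ be the mass within distance $\rho$ of $x$. Then $\mu(x)\ge1$ and $\mu(V)=O(\|c\|)=n^{O(1)}$. Put
$$\Delta_j=2K\rho_j,\qquad g_j(x)=\log\frac{\mu(x,5\Delta_j)}{\mu(x,\rho_j)}.$$
The two radii are $O(\log K)$ levels apart, so telescoping gives
$$\sum_{j\ge0}g_j(x)=O(\log K\log n)=O(LK^2). \tag{5}$$

Call $v$ *$(j,\beta)$-smooth* if $\mu(v,4\Delta_j)\le2^\beta\mu(v,\Delta_j)$. By inclusion of balls,
$$d(x,v)\le\Delta_j-\rho_j\quad\Longrightarrow\quad v\text{ is }(j,g_j(x))\text{-smooth}. \tag{6}$$
A commodity of level $j$ is *calm* if its anchor is $(j,K)$-smooth, and *wild* otherwise.

Given $j$ and an integer $\beta\ge1$, define $\chi_x(h)=\mu(h)\,2^{-\lfloor\beta d(x,h)/\Delta_j\rfloor}$. Let $\psi_x$ be the probability distribution proportional to $\chi_x$ on the ball of radius $2\Delta_j$ around $x$. Define $\hat\psi_x$ likewise with radius $3\Delta_j$. We call a vertex drawn from $\psi_x$ a *hub*.

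**Lemma 8.** *If $v$ is $(j,\beta)$-smooth and $d(q,v)\le\Delta_j$, then $\psi_v\le8\cdot4^{\beta d(q,v)/\Delta_j}\,\hat\psi_q$.*

*Proof.* Let $Z$ be the normalizing sum of $\psi_v$, so that $Z\ge2^{-\beta}\mu(v,\Delta_j)$. The vertices at distance in $(2\Delta_j,4\Delta_j]$ from $v$ have total $\chi_v$-weight at most $2^{-2\beta}\mu(v,4\Delta_j)\le Z$.

The functions $\chi_q$ and $\chi_v$ differ by a factor at most $A=2\cdot2^{\beta d(q,v)/\Delta_j}$. So the normalizing sum of $\hat\psi_q$ is at most $2AZ$. The support of $\hat\psi_q$ contains that of $\psi_v$, and hence $\psi_v\le2A^2\hat\psi_q$. ∎

### 4.2 Calm Commodities

For each $j\ge0$, scan the served options of calm commodities of level at least $j$, in order of nonincreasing volume. Keep an option if its target is at distance at least $\rho_j$ from all targets kept so far in this scan. Each kept option $o$ defines a *post* $p$ of level $j$, located at $t_o$, with volume $D_p=D_o$. Every scanned option has a level-$j$ post of at least its volume at distance less than $\rho_j$ from its target.

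A *line of rank $j$* is a walk with at most $\rho_j$ edges. It *covers* the posts on it whose level is less than $j$. The next lemma covers all levels at once for little more than the cost of one.

**Lemma 9.** *One can find in polynomial time lines $\Lambda$ of rank $O(\log n)$, with weights $\omega_\Lambda$, such that each post $p$ is covered by weight at least $D_p$ and*
$$\sum_\Lambda\omega_\Lambda\,\rho_{\mathrm{rank}(\Lambda)}=O(L\|c\|).$$

*Proof.* The dual of this covering program has prices $\pi_p\ge0$ such that a line of rank $j$ covers total price at most $\rho_j$. Therefore, if a walk $W$ visits a set $Q$ of posts of level at most $j$, then
$$\pi(Q)\le8\max\{|W|,\rho_j\}. \tag{7}$$
In particular, $\pi_p\le8\rho_j$ for a post of level $j$. We show that $\sum_pD_p\pi_p=O(L\|c\|)$.

**Step 1: discarding posts.** At each level $j$, a commodity $i$ has at most one post at distance less than $\rho_j/2$ from $v_i$. By (2), these posts contribute $O(\sum_iD_ir_i)=O(\|c\|)$. Discard them.

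From each remaining post $p$ of level $j$, the flows of its option and of $o_i$ send $D_p$ units to distance at least $\rho_j/2$, with load at most $2c$. The open balls of radius $\rho_j/2$ around the posts of level $j$ are disjoint. Hence $\sum D_p\rho_j=O(\|c\|)$ at each level.

Let $\kappa=O(L)$ be an integer with $8^\kappa\ge100J$. The posts of level below $\kappa$ contribute $O(L\|c\|)$, and those with $\pi_p<\rho_j/J$ contribute $O(\|c\|)$. Discard these too. It suffices to show that the remaining posts whose levels lie in one residue class modulo $\kappa$ contribute $O(\|c\|)$. Consider only those posts.

**Step 2: disjoint edge sets.** Put $b_p=\pi_p/100$. For $p$ of level $j$, we have $\rho_{j-\kappa}\le b_p<\rho_j/2$. Let $A_p$ be the set of edges with both ends within distance $b_p$ of $p$. Let $E_p$ consist of those edges of $A_p$ that lie in no $A_q$ with $q$ of lower level. The sets $E_p$ are pairwise disjoint.

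Let $P$ be a path in $A_p$ from $p$ to a vertex at distance $\lfloor b_p\rfloor$, and suppose it has $m$ edges in $E_p$. We claim that $m\ge0.4\,b_p$.

Follow $P$. Whenever the next edge lies in some $A_q$ of lower level, go instead to $q$, and then to the last vertex of $P$ within distance $b_q$ of $q$. Use shortest paths for both moves. Each post $q$ is used at most once. If $Q$ is the set of posts used, the resulting walk $W$ satisfies
$$|W|\le m+2\sum_{q\in Q}b_q=m+\pi(Q)/50 .$$
Since $|W|\ge\lfloor b_p\rfloor\ge\rho_{j-\kappa}$, inequality (7) gives $\pi(Q)\le8|W|$. Thus $m\ge0.84\,|W|\ge0.4\,b_p$.

Every path of the flow from $p$ in Step 1 begins with such a path $P$. So $0.4\,b_pD_p\le2c(E_p)$, and summing gives $\sum_pD_p\pi_p\le500\|c\|$.

**Step 3: computation.** We used (7) only for single posts and for one walk per post, which we may derive from a path $P$ minimizing $m$. So if given prices exceed the bound just proved, we find a violated constraint in polynomial time. The ellipsoid method then produces polynomially many lines whose constraints already imply the bound. Solve the covering program on these lines. ∎

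**Lemma 10.** *The served options of calm commodities can be given routes and resources satisfying (4), at expected cost $O(KL^3\|c\|)$, so that the surviving routes can always be carried simultaneously.*

*Proof.* Take the lines of Lemma 9. For a line of rank $j$, consider the level-$j$ posts within distance $3\rho_j$ of its last vertex. If there are any, call one of largest volume the *terminus*, and extend the line to it along a shortest path. The line now has at most $4\rho_j$ edges. We keep the original set of covered posts and their places on the walk. We number the *positions* of the walk consecutively, so repeated visits to a vertex are different positions.

**Step 1: reaching long lines.** Fix a served option $o$ of a calm commodity $i$ of level $j_i$. Its $D_o$ units start at the level-0 post located at $t_o$. For $j=0,\dots,j_i$, do the following.

- Units waiting at a level-$j$ post board lines covering that post. In total, at most $\omega_\Lambda$ units of $o$ may ever board a line $\Lambda$.
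- If $j<j_i$, the units on lines of rank $j+1$ travel to their termini and wait there.

We claim that every level-$j$ post where units wait has volume at least $D_o$ and lies within distance $5\rho_j$ of $t_o$.

Given this, boarding is possible. The lines covering the post have rank above $j$ and total weight at least $D_o$, and every unit that has boarded one of them is still on it.

For the induction, consider a line of rank $j+1\le j_i$ that has been boarded. Its original last vertex is within $2\rho_{j+1}$ of $t_o$. Some level-$(j+1)$ post of volume at least $D_o$ is within $\rho_{j+1}$ of $t_o$. So the terminus exists, has volume at least $D_o$, and is within $5\rho_{j+1}$ of $t_o$. This proves the claim.

We call a journey to a terminus a *ride*, and its level is the rank of its line. Each unit makes rides of distinct levels at most $j_i$. It then boards a line of rank above $j_i$, at a position within distance $6r_i$ of $v_i$. This last boarding starts a *trip* of level $j_i$. Units of $o$ boarding at the same position are grouped, so there are polynomially many rides and trips.

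**Step 2: leaving the lines.** We define *stations* of level $j$, each with a size $\sigma$.

- Each calm commodity $i$ of level $j$ has a station at $v_i$ of size $D_i$.
- Scan the vertices by nonincreasing $\mu(\cdot,\rho_j)$, and keep those at distance more than $2\rho_j$ from all vertices kept before. Each kept vertex $q$ is a *basic* station of size $\mu(q,\rho_j)/(K^2\rho_j)$.

Every vertex $x$ has a basic station within distance $2\rho_j$ of size at least $\mu(x,\rho_j)/(K^2\rho_j)$. The balls of radius $\rho_j$ around the basic stations are disjoint. So, by (2),
$$\sum_{j<J}\ \sum_{q\text{ of level }j}\sigma_q\Delta_j\le2K\Big(\sum_iD_ir_i+\frac{J\mu(V)}{K^2}\Big)=O(K\|c\|). \tag{8}$$

For each line and each $j\ge0$ below its rank, cut its positions into *segments* of level $j$. Each has $K\rho_j$ consecutive positions, except at the ends of the line, and the offset is uniformly random. The whole line is also a segment, with level equal to its rank.

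Consider a level-$j$ segment in which some level-$j$ trip starts. Let its *parameter* $\beta\in\{1,2,4,\dots,K\}$ be least such that the anchors of all these trips are $(j,\beta)$-smooth. A *ramp* is a link from a position to a station. We create the *left ramps* of the segment as follows.

Join its first position $x_0$ to the basic station described above. Divide the segment into at most $K$ blocks of at most $\rho_j$ consecutive positions. Scan from left to right the blocks in which level-$j$ trips start. Let $x$ be the first position of the current block, and let $i$ be a commodity of largest volume with such a trip there. Suppose the latest ramp joins position $x'$ to station $q$. If
$$D_i>2\sigma_q\,4^{-\beta(x-x')/\Delta_j},$$
create a ramp from $x$ to the station of $i$. In either case, the level-$j$ trips of this block are then assigned the latest ramp.

Ramps have length at most $7\rho_j$. If a trip of commodity $i$ in the block at $x$ is assigned the ramp from $x'$ to $q$, then $d(q,v_i)\le x-x'+14\rho_j$. Since $\beta\le K$, it follows that
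$$d(q,v_i)\le\Delta_j\qquad\text{and}\qquad D_i\,4^{\beta d(q,v_i)/\Delta_j}=O(\sigma_q). \tag{9}$$

Suppose $m\ge1$ ramps are created after the first. Multiplying the inequalities that created them shows that the last station has more than $2^{m-\beta}$ times the size of the first. The last size is at most $\mu(x_0,5\Delta_j)/\rho_j$, by the definition of $\mu$. Thus $m\le\beta+g_j(x_0)+2\log K$. Also $\beta\le2g_j(x_0)+1$ by (6). So the number of left ramps is at most
$$\min\{K+1,\ 3g_j(x_0)+O(L)\}. \tag{10}$$

Create and assign *right ramps* symmetrically, scanning from the last position.

**Step 3: routes and resources.** Consider a trip of commodity $i$ starting at position $z$. Let its left and right ramps be at positions $x\le z\le y$, and let them lead to stations $q$ and $q'$. Split the trip among hubs $h$ according to $\psi_{v_i}$, using the level and parameter of its segment. Each part uses two paths:
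$$\text{exit: } z\to y\to q'\to h\to v_i,\qquad\quad\text{bypass: } x\to q\to h\to q'\to y .$$
The move from $z$ to $y$ is along the line. The exit carries the trip's own flow. The bypass, of the same weight, will carry displaced traffic. There is one *hub link* for each station, hub and parameter.

The *marks* of the trip are $x,z,y$. The marks of a ride are its two ends. Every segment $I$ is a resource. It is used by those rides and trips on its line that have a mark in $I$ and have level at least that of $I$. The amount of an option is the total weight of these, which is at most $\omega_\Lambda$.

Segments share their reservations. We reserve $256L\omega_\Lambda$ once along each line $\Lambda$, and an additional $128\bar a$ along each segment, where $\bar a$ is computed from that segment's amounts. All resources in this proof have depth $L$. So each step of a segment $I$ has reserved capacity at least $4\,\mathrm{cap}(I)$.

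Each route uses resources $O(J^2)$ times. Since $2^L\ge R^{10}$, inequality (4) holds.

**Step 4: the surviving routes fit.** Ramps and hub links have enough capacity by Lemma 7. It remains to consider one line. We maintain weighted intervals of positions, representing the flow that travels along it.

First insert all surviving rides. Their total weight is at most the cap of the whole line. Then process the surviving parts of trips by nonincreasing level. For a part of weight $a$ with marks $x,z,y$, let $b$ be the weight of the current intervals containing $[x,y]$. Cut $[x,y]$ out of weight $\min\{a,b\}$ of them, and send that flow through the bypass. Then insert $[z,y]$ with weight $a$.

*Case 1: $b\ge a$.* No load increases.

*Case 2: $b<a$.* Loads change only within $[x,y]$. After the operation, every interval using a step of $[x,y]$ has an endpoint in $[x,y]$, and hence in the trip's own segment $I$.

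Each ride or trip processed so far has level at least that of $I$. It created endpoints only at its marks, of total weight at most four times its own. If it has a mark in $I$, it uses the resource $I$ and is not stopped there. By Lemma 7, the endpoints in $I$ have total weight at most $4\,\mathrm{cap}(I)$. So the loads in $[x,y]$ are at most $4\,\mathrm{cap}(I)$.

In both cases the loads stay within the reservation.

**Step 5: cost.** A ride or trip of level $j$ uses at most three segments of each level up to $j$. A trip also uses $O(1)$ links of length $O(K\rho_j)$. Summing over the levels of a route gives length $O(Kr_i)$. By (2), the mean costs total $O(K\|c\|)$.

The reservations $256L\omega_\Lambda$ cost $O(L^2\|c\|)$ by Lemma 9.

An option of $i$ has amount at most $4D_i\psi_{v_i}(h)$ on a hub link from $q$ to $h$. If it uses the link, this is $O(\sigma_q\hat\psi_q(h))$ by Lemma 8 and (9), which also holds for its own station. The link has length at most $3\Delta_j$. Sum over hubs and over the $O(L)$ parameters. By (8), the peak costs of hub links total $O(KL^2\|c\|)$.

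A level-$j$ ramp of $\Lambda$ has peak cost $O(L\omega_\Lambda\rho_j)$. Each position other than the first starts a level-$j$ segment with probability $1/(K\rho_j)$. By (10) and (5), for a line of rank $j^*$, the expected sum of $\rho_j$ over its left ramps is at most
$$\sum_{j<j^*}\Big((K+1)\rho_j+\frac1K\sum_{\text{positions }x}\big(3g_j(x)+O(L)\big)\Big)=O(KL\rho_{j^*}).$$
The same holds for right ramps. By Lemma 9, the expected peak cost of all ramps is $O(KL^3\|c\|)$. ∎

### 4.3 Wild Commodities

A wild commodity follows its original paths, cut into pieces at scales where growth is slow. The next lemma carries such pieces using few resources, however many edges they have.

**Lemma 11.** *Let $\rho=\rho_j$ and $F\subseteq E$. Suppose each option $o$ owns weighted simple paths in $F$, each of length at most $\rho$, with total weight $m_o$ and load at most $2c$. Suppose that $j=0$, or that every path starts at a $(j,K)$-smooth vertex.*

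*Then, for any integer $\tau\ge L$, the weight of each path can be given routes between its ends, using outright reservations and resources of depth $\tau$, so that the surviving routes always fit. The cost is $O(\tau c(F)+K\rho\,\bar m)$, and the amounts of each option $o$ sum to $O(R^4m_o)$.*

*Proof.* If $\rho\le R^3$, make every edge of $F$ a link and follow the paths. The bounds are immediate from (3). So assume $\rho>R^3$, and put $b=\lfloor\rho/R\rfloor$.

**Step 1: cells.** Apply Lemma 1 with this $b$, weighting edges by the total load of all paths. The edges between cells have total load $O(R^2)\sum_om_o$. For a cell $A$, let $F_A$ be the set of edges of $F$ inside it, put $c_A=c(F_A)$, and fix a vertex $q_A\in A$.

A path *dwells* in $A$ if it has at least $\rho/R^3$ edges in $F_A$. An edge of a path is *minor* if it joins two cells or lies in a cell where the path does not dwell. A path visits at most one more cell than it has edges between cells. So minor edges have total load
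$$O(R^2)\,(1+\rho/R^3)\sum_om_o=O(\rho\,\bar m).$$
Reserve this load outright.

**Step 2: routes.** Fix an option $o$. Split each of its paths into $KR$ copies of equal weight, and process the copies one by one. Each cell with $c_A>0$ has a counter, initially zero, and is *full* once the counter reaches $c_A/(K\rho)$. An edge of the current copy is *open* if it lies inside a cell that is not full.

A copy with fewer than $2b$ open edges follows its path. Otherwise, let $a$ be its weight and $v$ its first vertex. Add $a/b$ to the counter of the cell of each of its first $b$ and last $b$ open edges. Divide its weight according to three independent choices:

- a uniform edge among the first $b$ open edges, starting at a vertex $x$ in a cell $A$;
- a uniform edge among the last $b$ open edges, starting at a vertex $x'$ in a cell $A'$;
- a hub $h$ drawn from $\psi_v$, with level $j$ and $\beta=K$.

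The route follows the path to $x$, takes links $x\to q_A\to h\to q_{A'}\to x'$, and follows the rest of the path. There is one link for each pair $(x,A)$ and one for each pair $(A,h)$, shared by all options.

In either case a route traverses at most $2b$ open edges. Reserve their load outright, at total cost at most $2b\sum_om_o=O(\rho\,\bar m)$.

A copy has weight at most $2c_e/(KR)$ for each of its edges $e$. So it adds at most $2c_A/(KRb)\le4c_A/(K\rho)$ to the counter of $A$. The counters sum to at most $2m_o$. Therefore
$$\text{the counter of }A\text{ is at most }\frac{5c_A}{K\rho},\qquad\text{and}\qquad\sum_{A\text{ full}}c_A\le2K\rho\,m_o. \tag{11}$$

**Step 3: full cells.** Every other traversed edge lies in a full cell in which the path dwells. Make each cell $A$ with $c_A>0$ a resource. Each option for which $A$ becomes full has amount $a_A=2R^3c_A/\rho$, and other options have amount zero. The footprint is $2c/a_A$ on $F_A$ and zero elsewhere.

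The paths of an option that dwell in $A$ have weight at most $a_A$, so this amount is large enough. An option that is not stopped may use $2c$ on $F_A$, which covers its load.

By (3) and (11), these resources cost $O(\tau c(F)+K\rho\,\bar m)$. The amounts of $o$ on them sum to at most $4KR^3m_o$.

**Step 4: links.** The amounts of $o$ on links sum to at most $4m_o$. All links have length $O(K\rho)$, so their mean costs total $O(K\rho\,\bar m)$.

The link from $x$ to $q_A$ has length at most $b$, and each amount on it is at most $\sum_{e\in F,\,e\ni x}2c_e/b$. These peak costs total $O(\tau c(F))$.

For the link from $q_A$ to $h$, every relevant first vertex $v$ has $d(q_A,v)\le2\rho$. By Lemma 8 and (11), each amount on it is $O(\hat\psi_{q_A}(h)\,c_A/(K\rho))$. These peak costs also total $O(\tau c(F))$. ∎

**Lemma 12.** *The served options of wild commodities can be given routes and resources satisfying (4), at expected cost $O(KL^2\|c\|)$, so that the surviving routes can always be carried simultaneously.*

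*Proof.* Let $F_j$ be the set of edges whose two ends both satisfy $g_j>K$. By (5),
$$\sum_jc(F_j)=O(KL\|c\|). \tag{12}$$

Consider a served option $o$ of a wild commodity $i$ of level $j_i$. By (2), its paths of length at most $r_i$ have weight at least $D_o/2$. Keep these paths, direct them away from $t_o$, and scale them to total weight $D_o$. Their load is at most $2c$.

Each source receives at most twice its supply. The two unused copies of $f_{o_i}$ carry this flow on to $v_i$. So it remains to carry the kept paths. Their vertices are within $2r_i$ of $v_i$, so by (6) they lie in $F_{j_i}$.

**Step 1: cutting paths.** For each $t\ge0$, let $Z_t$ be a uniformly random residue class of the integers modulo $2^t$. A piece of *type $(t,j)$* is a path of length at most $\rho_j$ in $F_j$, where $j\in Z_t$. The kept paths start as pieces of type $(0,j_i)$.

To process a piece of type $(t,j)$, let $j'$ be the largest element of $Z_{t+1}$ smaller than $j$, or 0 if that element is negative. Cut the piece into at most $\rho_j/\rho_{j'}$ subpaths of length at most $\rho_{j'}$.

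A subpath is *final* if $j'=0$ or its first vertex is $(j',K)$-smooth. In that case, put it in a family $\mathcal P_{t,j}$. Otherwise it lies in $F_{j'}$ by (6), and we process it as a piece of type $(t+1,j')$. Levels decrease, so this ends with $t\le J$.

**Step 2: routes.** Apply Lemma 11 to each nonempty family $\mathcal P_{t,j}$, with level $j'$, edge set $F_j$ and depth
$$\tau_t=L+3\min\{2^{t+2},J\}.$$
Concatenate the routes of the final subpaths of each path.

Along one kept path, the numbers $\rho_{j'}$ of its final subpaths sum to at most $r_i$. So the weights $m_o$ in the different families satisfy
$$\sum_{\text{families}}\rho_{j'}\,m_o\le D_or_i. \tag{13}$$

A step from type $(t,j)$ lowers the level by at most $2^{t+1}$. Hence $j_i-j'\le\min\{2^{t+2},J\}$ whenever $o$ has a path in $\mathcal P_{t,j}$. This gives $2^{-\tau_t}\le2^{-L}\rho_{j'}/r_i$. By (13), the sum in (4) is $O(R^42^{-L}D_o)\le D_o/2$.

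**Step 3: cost.** By (13) and (2), the terms $K\rho_{j'}\bar m$ total $O(K\|c\|)$. The family $\mathcal P_{t,j}$ is empty unless $j\in Z_t$, which has probability $2^{-t}$. By (12), the other terms have expected total
$$O\Big(\sum_{t\ge0}2^{-t}\tau_t\Big)\sum_jc(F_j)=O(L+\log J)\cdot O(KL\|c\|)=O(KL^2\|c\|).\qquad∎$$

*Proof of Theorem 6.* Combine the reservations $3f_{o_i}$ with those of Lemmas 10 and 12, and take the locks from Lemma 7. As observed in Section 4.1, this is a plan. It is computed in expected polynomial time and has expected cost $O(KL^3\|c\|)$. Repeat the construction until the cost is at most twice this bound. ∎

## 5 Hardness of Di-LoMuF

Di-LoMuF is the same problem on a directed graph, where flow must follow the arcs. Liu, Pan and Wang [12] proved that ratios below 2 are NP-hard. The next theorem shows that Theorem 4 does not extend to this model.

**Theorem 13.** *There is an $\epsilon>0$ such that Di-LoMuF has no randomized polynomial-time algorithm with ratio $\epsilon\log n/\log\log n$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log\log N)})$.*

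*Proof.* We use the standard label cover form of the PCP and parallel repetition theorems [7, 16]. From a 3SAT formula of size $N$ and an integer $m\ge2$, one builds in time $N^{O(\log m)}$ a simple bipartite graph on $U\cup W$. Its degrees and label sets have size $m^{O(1)}$. Each edge $uw$ has a map $\varphi_{uw}$ from the labels of $u$ to those of $w$, and a labeling satisfies the edge if it agrees with this map. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies less than a $1/m$ fraction of them.

Take $m=\lceil\log N\rceil$. A *conflict* consists of a vertex $w\in W$ and $m$ pairs $(u,a)$, where the vertices $u$ are distinct neighbors of $w$ and the values $\varphi_{uw}(a)$ are distinct.

All arcs have capacity 1. Create an arc $e_z$ for each conflict $z$, and a vertex $t_{u,a}$ for each $u\in U$ and each label $a$. Each $u\in U$ has a commodity with the following unit sources.

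- Two sources have arcs to every $t_{u,a}$ and to no other vertex.
- For each conflict $z$ there is a source $s_{u,z}$. For each label $a$ with $(u,a)\notin z$, it has an arc to $t_{u,a}$. If $(u,a)\in z$, we instead add arcs from $s_{u,z}$ to the tail of $e_z$ and from the head of $e_z$ to $t_{u,a}$.

Only the vertices $t_{u,a}$ are reachable from all sources of $u$. So a solution of finite congestion defines a labeling of $U$. Commodity $u$ must use $e_z$ exactly when its chosen pair lies in $z$.

**Part 1.** If the formula is satisfiable, take a labeling satisfying all edges. Each conflict contains at most one chosen pair, so the congestion is at most 1.

**Part 2.** Suppose the formula is unsatisfiable, and fix a labeling of $U$. Some $w$ receives at least $m$ different projected labels. Otherwise, giving each $w$ its most frequent projected label would satisfy at least a $1/m$ fraction of the edges. Thus some conflict consists entirely of chosen pairs, and the congestion is at least $m$.

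The instance has size $N^{O(\log m)}m^{O(m)}=N^{O(\log\log N)}$. Hence $m=\Omega(\log n/\log\log n)$, and the theorem follows. ∎

## 6 Conclusion

On undirected networks, LoMuF can be approximated within $(\log n)^{1/2+o(1)}$, and this exponent is exact for the natural relaxation. On directed networks, independent rounding is optimal up to a constant factor, under the assumption of Theorem 13. We end with three questions.

1. Can a stronger relaxation beat the exponent $1/2$, or is there a matching hardness result?
2. What is the correct power of $\log\log n$ in the integrality gap?
3. Our algorithm uses the fact that most options of a commodity lie near one anchor. What ratio is possible when a commodity may choose several targets, a variant proposed in [12]?
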